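\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\UTL}{\widehat{U}_g^{TL}}

\title{A Short Proof of the Error Bound for\\ Group-Sparse Transfer Learning of Word Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Word embeddings for a specialized domain can be learned from little text when most words keep the embedding they have in a large general corpus. Xu, Zhao, Bastani and Bastani quantified this with an $\ell_{2,1}$ error bound for a two-stage, group-sparse matrix factorization estimator. We give a short, self-contained proof of their bound. A single difference-of-squares identity handles both stages, so we need no Hessian analysis and no covering of low-rank matrices. The proof keeps the same estimator and tuning parameter, improves the constants, and removes two hypotheses. The statement itself needs one correction. Embeddings are identified only up to rotation, and the bound holds for the rotation used in the original proof, but the printed theorem names a different rotation. We show that the printed version can fail by a factor of order $\sqrt d$, where $d$ is the vocabulary size, and we recover it up to an explicit factor that our counterexample attains in order.

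\medskip\noindent\textit{Key words:} word embeddings, transfer learning, group sparsity, matrix factorization, Procrustes alignment
\end{abstract}

\section{Introduction}

An analyst who works with clinical notes or financial reports rarely has enough text to train word embeddings from scratch. Embeddings trained on a general corpus are easy to obtain, but they misrepresent words that have a technical meaning in her field. \citet{xu} combine the two sources. They first fit a low-rank model to the general (\emph{proxy}) corpus. They then refit it to the specialized (\emph{gold}) corpus, with a group-sparse penalty on changes to the embeddings. Their main theorem says that if only $s$ of the $d$ words change, then the gold sample size needed for a given accuracy grows like $s^2$ rather than $d^2$, up to logarithmic factors.

Their proof uses different tools for the two stages. The proxy stage goes through the optimization landscape: it combines a Hessian identity and two factorization inequalities from \citet{ge} with a covering bound for low-rank matrices from \citet{candes}. The gold stage adapts the group LASSO argument. It works on five events, one of which makes the true parameter feasible, and then splits into two cases.

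We show that much less is needed. If $U$ is the true embedding matrix and $V$ is an estimate, then $VV^T-UU^T$ is the symmetric part of $(V-U)(V+U)^T$. With this identity, each stage reduces to one comparison between the objective at the estimate and at the truth. In the proxy stage, the factor $V+U$ has smallest singular value at least that of $U$, which gives the error bound directly. The noise there enters through the maximum of a seminorm over a convex ball, which we control by evaluating it at a random point. In the gold stage, we may assume that the final error exceeds eight times the proxy error, since otherwise we are done. This one assumption makes the truth feasible, bounds the quadratic noise term, and places the error in the compatibility cone.

Our main result is the bound of \citet{xu} with smaller constants, without their lower bound on the proxy sample size, and without their restriction on the condition number of the proxy design.

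One point of the statement must be corrected. The original proof compares the estimate with the truth under the rotation fixed by the \emph{proxy} stage, and so do we. The printed theorem instead realigns the \emph{final} estimate in Frobenius norm. The two errors are not interchangeable, and we show that the printed version is false in general. We also prove that it holds after multiplication by an explicit factor. That factor does not grow with $d$ under a row-spikiness condition that \citet{xu} use elsewhere.

\subsection{Related Literature}

The model, estimator and assumptions are due to \citet{xu}; all references to numbered statements are to the long arXiv version of that paper. It extends the two-step LASSO method of \citet{bastani} to matrix factorization. Later work on transfer learning for matrices studies other estimators and models, including matrix completion \citep{he,liu} and multi-output regression \citep{zhao,lim}. We know of no proof of this theorem other than its authors'.

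Our gold stage is a shorter form of theirs, and we keep their two noise quantities and thresholds. Both arguments follow the standard cone method for the LASSO and group LASSO \citep{buhlmann,lounici}. Analyzing a low-rank estimator only through its objective value is also standard \citep[see, e.g.,][]{hamidi}.

We use three known elementary tools and prove each one. Lemma~\ref{lem:factor} is a variant, with a weaker constant, of Lemma~5.4 of \citet{tu}; related sum-and-difference comparisons appear in \citet{balan}. Lemma~\ref{lem:tail} is the isotropic case of the tail bound of \citet{hsu}, and we use their Gaussian integration argument. The random-point step in Lemma~\ref{lem:noise} is an averaged form of the usual volume argument \citep[\S4.2]{vershynin}, in the spirit of \citet{barvinok}.

\section{Problem Formulation}

We recall the observation model (\S\ref{ssec:sensing}), the relation between the two domains (\S\ref{ssec:transfer}), and the estimator (\S\ref{ssec:estimator}).

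\textbf{Notation.} For a matrix $M$, let $M_j$ be its $j$th row and $M_J$ the submatrix of rows indexed by $J$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\sigma_k(M)$ is the $k$th largest singular value. We write $\langle M,N\rangle=\tr(M^TN)$, $\|M\|_F^2=\langle M,M\rangle$, $\|M\|_{2,1}=\sum_j\|M_j\|$ and $\|M\|_{2,\infty}=\max_j\|M_j\|$. The largest absolute entry of $M$ is $|M|_\infty$. A \emph{rotation} is any orthogonal $r\times r$ matrix. A random scalar, vector or matrix $x$ is \emph{$\tau$-subgaussian} if $\mathbb{E}\,e^{\langle v,x\rangle}\le e^{\tau^2\langle v,v\rangle/2}$ for every $v$.

\subsection{Matrix Sensing}\label{ssec:sensing}

The rows of a rank-$r$ matrix $U^*\in\R^{d\times r}$ are the embeddings of $d$ words. We observe
\[
X=\A(U^*U^{*T})+\epsilon\in\R^n,\qquad \A(Z)_i=\langle A_i,Z\rangle,
\]
where the $A_i\in\R^{d\times d}$ are fixed and the $\epsilon_i$ are independent and $\sigma$-subgaussian, with $\sigma>0$. The loss of a candidate $V\in\R^{d\times r}$ is
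\[
f(V)=\frac1n\|X-\A(VV^T)\|^2 .
\]
Since $f(VR)=f(V)$ for every rotation $R$, an estimate must be aligned with the truth before the two are compared.

\begin{definition}
The \emph{Procrustes rotation} $R_{(V,U)}$ is a rotation minimizing $\|V-UR\|_F$.
\end{definition}

\subsection{Transfer Learning}\label{ssec:transfer}

There are two such data sets, marked by subscripts $p$ (proxy) and $g$ (gold). Their embedding matrices $U_p^*$ and $U_g^*$ agree outside a set $J$ of $s\ge1$ rows, and $\|U_g^*-U_p^*\|_{2,1}\le L$ for a given $L>0$.

\subsection{Estimation Procedure}\label{ssec:estimator}

The estimator of \citet{xu} is
\begin{equation}\label{eq:estimator}
\widehat U_p\in\argmin_V f_p(V),\qquad
\UTL\in\argmin_{V:\,\|V-\widehat U_p\|_{2,1}\le2L}\ \Big\{f_g(V)+\lambda\|V-\widehat U_p\|_{2,1}\Big\}.
\end{equation}
Our results hold for every choice of minimizers. The first stage selects a basis for the embedding space, and the penalty carries that basis into the second stage. Thus $\UTL$ estimates $U_g^*R_p$, where
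\[
R_p=R_{(\widehat U_p,U_p^*)} .
\]
The same alignment is adopted at the start of the proof of Lemma~1 in \citet[Appendix~B]{xu}.

\section{Group-Sparse Transfer Learning}

We state the assumptions (\S\ref{ssec:assumptions}) and the error bound (\S\ref{ssec:main}), and then examine the choice of rotation (\S\ref{ssec:rotation}).

\subsection{Assumptions}\label{ssec:assumptions}

\begin{assumption}\label{ass:proxy}
There are $0<\alpha_p\le\beta_p$ such that $\alpha_p\|Z\|_F^2\le\frac1{n_p}\|\A_p(Z)\|^2\le\beta_p\|Z\|_F^2$ for all $Z$ of rank at most $2r$.
\end{assumption}

\begin{assumption}\label{ass:gold}
There are $\beta_g,\kappa>0$ such that $\frac1{n_g}\|\A_g(Z)\|^2\le\beta_g\|Z\|_F^2$ for all $Z$ of rank at most one, and
\begin{equation}\label{eq:qcc}
\frac1{n_g}\|\A_g(\Delta U_g^{*T}+U_g^*\Delta^T+\Delta\Delta^T)\|^2\ge\frac\kappa s\|\Delta_J\|_{2,1}^2
\quad\text{whenever}\quad\|\Delta_{J^c}\|_{2,1}\le7\|\Delta_J\|_{2,1}.
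\end{equation}
\end{assumption}

Assumption~\ref{ass:gold} consists of the $1$-smoothness and quadratic compatibility conditions of \citet{xu}. Besides Assumptions~\ref{ass:proxy} and~\ref{ass:gold}, their theorem requires, for a failure probability $\delta$,
\begin{equation}\label{eq:extra}
3\alpha_p>2\beta_p
\qquad\text{and}\qquad
\frac{L\sigma_r(U_p^*)(3\alpha_p-2\beta_p)}{8\sqrt d}\ge\sqrt{\frac{8\beta_p\sigma_p^2T}{n_p}},
\end{equation}
where $T=2r(2d+1)\log(36\sqrt2)+\log(10/\delta)$. Their error bound is
\begin{equation}\label{eq:original}
\mathcal B=C_1s\sqrt{\frac{\sigma_g^2}{n_g}\log\frac{10d^2}\delta}
+C_2s\sqrt{\frac{\sigma_g^2}{n_g}\Big(2r+3\log\frac{5d}\delta\Big)}
+C_3\sqrt{\frac{\sigma_p^2\,dT}{n_p}},
\end{equation}
with
\[
C_1=\frac{16\sqrt{2048L^2\beta_g}}\kappa,\qquad
C_2=\frac{16\sqrt{256\beta_g\sigma_1^2(U_g^*)}}\kappa,\qquad
C_3=\frac{128\sqrt{2\beta_p}}{(3\alpha_p-2\beta_p)\sigma_r(U_p^*)}.
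\]

\subsection{Main Result}\label{ssec:main}

Let $\tau_g=\sigma_g\sqrt{\beta_g/n_g}$ and $\tau_p=\sigma_p\sqrt{\beta_p/n_p}$. In this notation, the tuning parameter of \citet{xu} is
\[
\lambda_0=\tau_g\max\left\{32L\sqrt{2\log\frac{10d^2}\delta},\ \
16\sigma_1(U_g^*)\sqrt{r+2\sqrt{r\log\frac{5d}\delta}+2\log\frac{5d}\delta}\right\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:proxy} and~\ref{ass:gold} hold, let $\delta\in(0,1)$, and let $\lambda\ge\lambda_0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\UTL-U_g^*R_p\|_{2,1}\le
\max\left\{\frac{4\lambda s}\kappa,\ \ \frac{64\,\tau_p\sqrt{d\,(7dr+3\log(2/\delta))}}{\alpha_p\,\sigma_r(U_p^*)}\right\}.
\end{equation}
If $\lambda=\lambda_0$ and $3\alpha_p>2\beta_p$, the right side is at most
\[
\mathcal B=\mathcal O\left(\sqrt{\frac{\sigma_g^2s^2(r+\log(d^2/\delta))}{n_g}}+\sqrt{\frac{\sigma_p^2(rd^2+d\log(1/\delta))}{n_p}}\right).
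\]
\end{theorem}

The proof is in Appendix~\ref{app:main}, supported by the two short lemmas of Appendix~\ref{app:useful}. The first term in \eqref{eq:main} is the cost of learning the $s$ altered embeddings from gold data. The second is eight times a bound on the proxy error. In particular, the theorem bounds the rotation-invariant error $\min_R\|\UTL-U_g^*R\|_{2,1}$.

\begin{remark}
Our analysis of the gold stage (Lemma~\ref{lem:gold}) makes no assumption on how $\widehat U_p$ was produced or how accurate it is. It therefore also applies to embeddings trained by another method.
\end{remark}

\subsection{Choice of Rotation}\label{ssec:rotation}

Theorem~1 of \citet{xu} is printed with the left side $\ell(\UTL,U_g^*)$, where
\[
\ell(V,U)=\|V-UR_{(V,U)}\|_{2,1}.
\]
Its proof bounds the left side of \eqref{eq:main} and passes to $\ell$ in the last line. That step would be valid for the Frobenius norm, which $R_{(V,U)}$ minimizes. It is not valid for the $\ell_{2,1}$ norm, because the Procrustes rotation can spread an error in one row over all $d$ rows. The next result shows that this happens for the estimator itself.

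\begin{proposition}\label{prop:counter}
There is an absolute constant $c>0$ with the following property. For every sufficiently large odd $d$, there is an instance satisfying Assumptions~\ref{ass:proxy} and~\ref{ass:gold} and condition~\eqref{eq:extra}, with
\[
r=2,\qquad s=L=\alpha_p=\beta_p=\beta_g=1,\qquad \kappa=\tfrac1{32},\qquad \delta=\tfrac12,\qquad \lambda=\lambda_0,
\]
and with all singular values of $U_p^*$ and $U_g^*$ in $[1,\sqrt3]$, such that $\ell(\UTL,U_g^*)\ge c\sqrt d\,\mathcal B$ with probability at least $4/5$.
\end{proposition}

So the printed statement fails under its hypotheses, even in its $\mathcal O(\cdot)$ form. It is restored by a factor that measures how unevenly $U_g^*$ is spread over its rows.

\begin{proposition}\label{prop:realign}
Let $\Gamma=1+2\sqrt d\,\|U_g^*\|_{2,\infty}/\sigma_r(U_g^*)$. Then
\[
\ell(\UTL,U_g^*)\le\Gamma\,\|\UTL-U_g^*R_p\|_{2,1}.
\]
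Hence Theorem~\ref{thm:main} holds for $\ell(\UTL,U_g^*)$ with its bounds multiplied by $\Gamma$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:rotation}, and neither is used in the proof of Theorem~\ref{thm:main}. Under the row-spikiness condition $\|U_g^*\|_{2,\infty}\le D/\sqrt d$ from Proposition~1 of \citet{xu}, we have $\Gamma\le1+2D/\sigma_r(U_g^*)$. In our counterexample $\Gamma=1+2\sqrt d$, so there the factor is attained up to a constant.

\section{Comparing Error Bounds}

Table~\ref{tab:compare} compares the two analyses of $\|\UTL-U_g^*R_p\|_{2,1}$. The two hypotheses in \eqref{eq:extra} disappear together with the steps that needed them. The first makes a coefficient in the Hessian inequality negative. The second makes the truth feasible in the gold stage, which in our argument is automatic whenever there is something to prove.

\begin{table}[htbp]
\centering\small
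\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
 & \textbf{\citet{xu}} & \textbf{Theorem~\ref{thm:main}}\\
\midrule
Gold term & $16\lambda s/\kappa$ & $4\lambda s/\kappa$\\[4pt]
Proxy term & $\dfrac{64\tau_p\sqrt{8dT}}{(3\alpha_p-2\beta_p)\sigma_r(U_p^*)}$ & $\dfrac{64\tau_p\sqrt{d(7dr+3\log(2/\delta))}}{\alpha_p\sigma_r(U_p^*)}$\\[8pt]
Terms combined by & sum & maximum\\
Condition \eqref{eq:extra} & required & not required\\
Proxy stage & second-order optimality & one comparison of losses\\
Proxy noise & net of rank-$2r$ matrices & random point of a convex ball\\
\bottomrule
\end{tabular}
\caption{The two bounds and the steps behind them.}\label{tab:compare}
\end{table}

The Hessian argument does yield something that ours does not: it applies to every local minimum of the proxy loss. The estimator \eqref{eq:estimator}, and hence the main theorem, involves only global minima. We do not address the separate result on local minima of the gold objective \citep[Theorem~2]{xu}.

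\section{Conclusions}

The error bound for group-sparse transfer learning follows from one comparison of objective values in each stage, together with elementary subgaussian tail bounds. The error should be measured in the basis inherited from the proxy embeddings, or in the best basis for the $\ell_{2,1}$ norm. Realigning in Frobenius norm costs at most the factor $\Gamma$, and this cost can be of order $\sqrt d$ when one word has a much longer embedding than the rest.

\appendix

\section{Error Bound of Transfer Learning Estimator}\label{app:main}

Consider either data set, and write $U$ for its true embedding matrix. For a candidate $V$, put
\[
E=V-U,\qquad S=V+U,\qquad q=\frac1n\|\A(VV^T-UU^T)\|^2,\qquad W=\frac1{2n}\sum_{i=1}^n\epsilon_i(A_i+A_i^T).
\]
Since $VV^T-UU^T=\frac12(ES^T+SE^T)$, expanding the square gives
\begin{equation}\label{eq:identity}
f(V)-f(U)=q-2\langle W,ES^T\rangle .
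\end{equation}
The first two lemmas apply \eqref{eq:identity} to the two stages and are deterministic. The third bounds the noise. Let
\[
\mathcal K=\{Q\in\R^{d\times r}:\|Q\|\le1\},\qquad \Phi=\max_{Q\in\mathcal K}\|W_pQ\|_F .
\]

\begin{lemma}[Proxy stage]\label{lem:proxy}
Under Assumption~\ref{ass:proxy}, $\|\widehat U_pR_p^T-U_p^*\|_F\le4\Phi/(\alpha_p\sigma_r(U_p^*))$.
\end{lemma}

\begin{proof}
Take $U=U_p^*$ and $V=\widehat U_pR_p^T$, so that $f_p(V)\le f_p(U)$. Put $M=ES^T$, and let $Q\in\mathcal K$ have orthonormal columns whose span contains the columns of $S$. Then $M=MQQ^T$. Lemma~\ref{lem:factor}, Assumption~\ref{ass:proxy} and \eqref{eq:identity} give
\[
\frac{\alpha_p}2\|M\|_F^2\le\alpha_p\|VV^T-UU^T\|_F^2\le q\le2\langle W_p,M\rangle=2\langle W_pQ,MQ\rangle\le2\Phi\|M\|_F .
\]
By Lemma~\ref{lem:factor} again, $\sigma_r(U)\|E\|_F\le\|M\|_F\le4\Phi/\alpha_p$.
\end{proof}

\begin{lemma}[Gold stage]\label{lem:gold}
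Let $P\in\R^{d\times r}$ be arbitrary, and let $V$ minimize $f_g(V)+\lambda\|V-P\|_{2,1}$ subject to $\|V-P\|_{2,1}\le2L$, where $\lambda>0$. Suppose that \eqref{eq:qcc} holds and that
\begin{equation}\label{eq:goldnoise}
\|W_gU_g^*\|_{2,\infty}\le\frac\lambda{16},\qquad |W_g|_\infty\le\frac\lambda{32L}.
\end{equation}
Then $\|V-U_g^*\|_{2,1}\le\max\{4\lambda s/\kappa,\ 8\|P-U_p^*\|_{2,1}\}$.
\end{lemma}

\begin{proof}
Take $U=U_g^*$, and put $\nu=P-U_p^*$, $a=\|E\|_{2,1}$ and $b=\|E_J\|_{2,1}$. We may assume that $\|\nu\|_{2,1}\le a/8$. The triangle inequality along $V,P,U_p^*,U$ gives $a\le2L+a/8+L$, so $a\le4L$. Hence $\|U-P\|_{2,1}\le L+a/8\le2L$, and $U$ is feasible. Comparing $V$ with $U$ in \eqref{eq:identity} yields
\begin{equation}\label{eq:basic}
q\le2\langle W_gS,E\rangle+\lambda\big(\|U-P\|_{2,1}-\|V-P\|_{2,1}\big).
\end{equation}
The first term on the right is at most $\lambda a/2$, because $S=2U+E$ and so
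\[
\|W_gS\|_{2,\infty}\le2\|W_gU\|_{2,\infty}+|W_g|_\infty\,a\le\lambda/4 .
\]
In the difference of penalties, a row $j\in J$ contributes at most $\|E_j\|$. A row $j\notin J$ contributes $\|\nu_j\|-\|E_j-\nu_j\|\le2\|\nu_j\|-\|E_j\|$. The difference is therefore at most $b+a/4-(a-b)$, and \eqref{eq:basic} becomes
\[
q+\frac{\lambda a}4\le2\lambda b .
\]
Since $q\ge0$, we have $a\le8b$, so \eqref{eq:qcc} applies to $\Delta=E$. Thus
\[
\frac{\lambda a}4\le2\lambda b-\frac\kappa sb^2\le\frac{\lambda^2s}\kappa .\qedhere
\]
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
Under the hypotheses of Theorem~\ref{thm:main}, condition \eqref{eq:goldnoise} fails with probability at most $2\delta/5$. Moreover, $\mathbb P(\Phi>2y)\le\delta/2$, where $y=\tau_p\sqrt{7dr+3\log(2/\delta)}$.
\end{lemma}

\begin{proof}
For a fixed matrix $M$, we have $\langle W,M\rangle=\frac1{2n}\langle\epsilon,\A(M)+\A(M^T)\rangle$. Independence of the $\epsilon_i$ and the upper bounds in Assumptions~\ref{ass:proxy} and~\ref{ass:gold} give
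\begin{equation}\label{eq:mgf}
\mathbb E\,e^{\langle W,M\rangle}\le e^{\tau^2\|M\|_F^2/2}.
\end{equation}
This holds for $(W_g,\tau_g)$ when $M$ has rank at most one, and for $(W_p,\tau_p)$ when $M$ has rank at most $r$.

By \eqref{eq:mgf}, each entry of $W_g$ is $\tau_g$-subgaussian. By the Chernoff bound, it exceeds $\tau_g\sqrt{2\log(10d^2/\delta)}$ in absolute value with probability at most $\delta/(5d^2)$. Taking $M=e_j(U_g^*v)^T$, with $e_j$ a standard basis vector, shows that row $j$ of $W_gU_g^*$ is $\tau_g\sigma_1(U_g^*)$-subgaussian. By Lemma~\ref{lem:tail} with $m=r$ and $t=\log(5d/\delta)$, its norm exceeds $\lambda_0/16$ with probability at most $\delta/(5d)$. A union bound over entries and rows proves the first claim.

For fixed $Q\in\mathcal K$, the matrix $W_pQ$ is $\tau_p$-subgaussian, since $\langle W_pQ,N\rangle=\langle W_p,NQ^T\rangle$ and $\|NQ^T\|_F\le\|N\|_F$. Apply Lemma~\ref{lem:tail} with $m=dr$ and $t=dr\log4+\log(2/\delta)$. As $m+2\sqrt{mt}+2t\le2m+3t\le y^2/\tau_p^2$, we obtain
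\[
\mathbb P(\|W_pQ\|_F>y)\le4^{-dr}\delta/2 .
\]
The same bound holds if $Q$ is drawn uniformly from $\mathcal K$, independently of $W_p$. Given $W_p$, let $Q_*\in\mathcal K$ attain $\Phi$. With probability $4^{-dr}$, the point $Q$ lies in $\frac34Q_*+\frac14\mathcal K\subseteq\mathcal K$, and then $\|W_pQ\|_F\ge\frac34\Phi-\frac14\Phi=\Phi/2$. Hence $4^{-dr}\,\mathbb P(\Phi>2y)\le4^{-dr}\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:noise}, both \eqref{eq:goldnoise} and $\Phi\le2y$ hold with probability at least $1-\delta$. The loss and the $\ell_{2,1}$ norm are invariant under rotations, so Lemma~\ref{lem:gold} applies to $P=\widehat U_pR_p^T$ and $V=\UTL R_p^T$. By Cauchy--Schwarz and Lemma~\ref{lem:proxy},
\[
8\|P-U_p^*\|_{2,1}\le8\sqrt d\,\|P-U_p^*\|_F\le\frac{64\sqrt d\,y}{\alpha_p\sigma_r(U_p^*)} .
\]
This proves \eqref{eq:main}. For the last claim, the first two terms of \eqref{eq:original} sum to at least $16\lambda_0s/\kappa$, because $2\sqrt{rt}\le r+t$. The third term dominates the second entry of \eqref{eq:main}, because $8T\ge7dr+3\log(2/\delta)$ and $0<3\alpha_p-2\beta_p\le\alpha_p$.
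\end{proof}

\section{Choice of Rotation}\label{app:rotation}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
All implied constants in this proof are absolute, and $d$ is sufficiently large.

\emph{The instance.} Let $m=d-1$. Let $H\in\R^{m\times2}$ have $m/2$ rows equal to $\sqrt{2/m}\,(1,0)$ and $m/2$ rows equal to $\sqrt{2/m}\,(0,1)$, so that $H^TH=I$. Set
\[
U=U_g^*=\begin{bmatrix}(1,0)\\ H\end{bmatrix},\qquad P=U_p^*=\begin{bmatrix}(1,1)\\ H\end{bmatrix}.
\]
Then $J=\{1\}$ and $\|U-P\|_{2,1}=1$. The singular values are $\sqrt2,1$ for $U$ and $\sqrt3,1$ for $P$. Both data sets use the $d^2$ observation matrices $d\,e_je_k^T$, so $\frac1n\|\A(Z)\|^2=\|Z\|_F^2$ for all $Z$. The gold noise is standard Gaussian, with $\sigma_g=1$. The proxy noise is zero, so we may take $\sigma_p=1/d$. Then \eqref{eq:extra} holds, $\lambda=\Theta(\sqrt{\log d}/d)$, and $\mathcal B=\mathcal O(\lambda)$.

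\emph{Compatibility.} Let $\Delta$ have first row $x$ and remaining rows $Y$, with $\|Y\|_{2,1}\le7\|x\|$. Put $K=R_{(U+\Delta,U)}-I$ and $h=\|\Delta-UK\|_F$. Since $K=H^TY-H^T(Y-HK)$, for $m\ge392$ we have
\[
\|K\|_F\le\sqrt{2/m}\,\|Y\|_{2,1}+h\le\|x\|/2+h .
\]
The first row of $\Delta-UK$ gives $\|x\|\le h+\|K\|_F$, so $\|x\|\le4h$. By Lemma~\ref{lem:factor}, the left side of \eqref{eq:qcc} is at least $h^2/2\ge\|x\|^2/32$, as required.

\emph{The error lies in one row.} The proxy stage is exact, so $\widehat U_pR_p^T=P$. Let $V=\UTL R_p^T$ and $E=V-U$. We work on the event \eqref{eq:goldnoise}, which has probability at least $4/5$. Lemma~\ref{lem:gold} gives $\|E\|_{2,1}\le128\lambda$. Consequently the constraint $\|V-P\|_{2,1}\le2$ is inactive, and
\[
4\|W_gV\|_{2,\infty}\le\lambda/4+16\lambda^2\le\lambda/2 .
\]
The gradient of $f_g$ at $V$ is $4(EV^T+UE^T-W_g)V$. Stationarity in any row with $V_j\ne P_j$ therefore implies
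\begin{equation}\label{eq:stationary}
\left\|4E_jV^TV+4U_jE^TV+\lambda\frac{V_j-P_j}{\|V_j-P_j\|}\right\|\le\frac\lambda2 .
\end{equation}
Suppose that $E_j\ne0$ for some $j\ge2$. Then $V_j-P_j=E_j$ and $\|U_j\|=\sqrt{2/m}$. The inner product of the vector in \eqref{eq:stationary} with $E_j/\|E_j\|$ is at least $\lambda-\mathcal O(\lambda/\sqrt d)$, a contradiction. So all rows of $E$ vanish except the first, which we write as $(\xi,\zeta)$.

Now take $j=1$. We have $V^TV=\diag(2,1)+\mathcal O(\lambda)$, $U_1E^TV=\xi\,(1+\xi,\zeta)$ and $V_1-P_1=(\xi,\zeta-1)$. The second coordinate of the vector in \eqref{eq:stationary} is thus $4\zeta-\lambda+\mathcal O(\lambda^2)$. It follows that $\zeta\ge\lambda/9$.

\emph{Realignment spreads the error.} Let $R=R_{(V,U)}$ and
\[
C=U^TV=\begin{bmatrix}2+\xi&\zeta\\0&1\end{bmatrix}.
\]
By Lemma~\ref{lem:factor}, $CR^T$ is symmetric, so $C-C^T=C(I-R)^T-(I-R)C^T$. Since $\|C\|\le3$, this gives $\sqrt2\,\zeta\le6\|I-R\|_F$. The last $m$ rows of $V-UR$ are $H(I-R)$. Therefore
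\[
\ell(\UTL,U_g^*)=\ell(V,U)\ge\|H(I-R)\|_{2,1}=\sqrt{m/2}\,\|I-R\|_{2,1}\ge\frac{\sqrt m\,\zeta}6\ge\frac{\sqrt m\,\lambda}{54}.
\]
The claim follows because $\mathcal B=\mathcal O(\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realign}]
Put $U=U_g^*$, $E=\UTL-UR_p$ and $K=R_{(\UTL,U)}-R_p$. The definition of the Procrustes rotation gives $\|E-UK\|_F\le\|E\|_F$. Squaring, we obtain
\[
\|UK\|_F^2\le2\langle E,UK\rangle\le2\|E\|_{2,1}\|U\|_{2,\infty}\|K\|_F
\le2\|E\|_{2,1}\frac{\|U\|_{2,\infty}}{\sigma_r(U)}\|UK\|_F .
\]
Hence $\ell(\UTL,U)=\|E-UK\|_{2,1}\le\|E\|_{2,1}+\sqrt d\,\|UK\|_F\le\Gamma\|E\|_{2,1}$.
\end{proof}

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}\label{lem:factor}
Let $U,\widehat U\in\R^{d\times r}$, and put $V=\widehat UR_{(\widehat U,U)}^T$, $E=V-U$ and $S=V+U$. Then $U^TV$ is symmetric positive semidefinite, and
\[
\sigma_r^2(U)\|E\|_F^2\le\|ES^T\|_F^2\le2\|VV^T-UU^T\|_F^2 .
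\]
\end{lemma}

\begin{proof}
The Procrustes rotation maximizes $\tr(U^T\widehat UR^T)$, so the trace of $U^TV$ equals the sum of its singular values. Its left and right singular vectors for nonzero singular values must then agree, which proves the first claim. It follows that $S^TS=U^TU+2U^TV+V^TV\succeq U^TU$, which gives the left inequality. It also follows that $E^TS=V^TV-U^TU$ is symmetric, so
\[
2\|VV^T-UU^T\|_F^2=\tfrac12\|ES^T+SE^T\|_F^2=\|ES^T\|_F^2+\tr\big((E^TS)^2\big)\ge\|ES^T\|_F^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
If $x\in\R^m$ is $\tau$-subgaussian and $t>0$, then $\mathbb P\big(\|x\|^2>\tau^2(m+2\sqrt{mt}+2t)\big)\le e^{-t}$.
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$, and let $g\in\R^m$ be an independent standard Gaussian vector. For $0<\theta<1$,
\[
\mathbb E\,e^{\theta\|x\|^2/2}=\mathbb E\,e^{\sqrt\theta\langle g,x\rangle}\le\mathbb E\,e^{\theta\|g\|^2/2}=(1-\theta)^{-m/2}.
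\]
Put $u=2\sqrt{t/m}$, $z=1+u+u^2/2\le e^u$ and $\theta=1-1/z$. Then $mz=m+2\sqrt{mt}+2t$, and Markov's inequality gives
\[
\mathbb P(\|x\|^2>mz)\le z^{m/2}e^{-m(z-1)/2}\le e^{-mu^2/4}=e^{-t}.\qedhere
\]
\end{proof}

\end{document}
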